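\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks[1]

\begin{document}
\title{Semidefinite Programming Bounds on the Average Distance of a Binary Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu and Tan (2019) showed that for binary codes of fixed density $a\le1/4$ and length $n\to\infty$, the best lower bound on the average distance that the Fu--Wei--Yeung linear program can give is $n/2$ minus a deficit of $a^{-1/2}-1$. The true deficit is logarithmic in $1/a$. We ask what the semidefinite programs of coding theory give in the same regime. For fixed $k\ge2$, the $k$-point program (Schrijver's when $k=3$) gives the deficit $a^{-1/(2k-2)}$, up to a factor $O_k(\ln\frac1a)$. The second level of the Lasserre hierarchy gives $\Theta(a^{-1/4})$. Yet the quadruple program, which only combines constraints from these two families, implies Chang's bound $\frac n2-\ln\frac1a$ for every length and density. The same proof shows that the third level (sum-of-squares degree six) is the first Lasserre level to imply Chang's bound. That level also implies the sharp small-set expansion inequality for codes of given density at the correlations $\frac13,\frac17,\frac1{15},\dots$, whereas the second level fails to imply it, for small $a$, at every correlation in $(0,\frac13)$.
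\end{abstract}

\section{Introduction}

The average distance $D(A)$ of a code $A\subseteq\{-1,1\}^n$ is the expected Hamming distance between two independent uniform codewords. The problem of minimizing it for a given density $a=|A|/2^n$ goes back to Ahlswede and Katona \cite{AK}. We call $\frac n2-D(A)$ the \emph{deficit} of $A$. Following Alth\"ofer and Sillke \cite{AS}, Fu, Wei, and Yeung \cite{FWY} bounded the deficit by a linear program built from Delsarte's inequalities, which is exact for $a=\frac12$ and $a=\frac14$. Yu and Tan \cite{YT} solved this program in the limit $n\to\infty$: for $a\le\frac14$ its value is $a^{-1/2}-1$. For small $a$ this is exponentially weaker than Chang's bound \cite{Chang,IMR},
\begin{equation}
D(A)\ge\frac n2-\ln\frac1a,\label{eq:chang}
\end{equation}
whose deficit is asymptotically attained by Hamming balls as $a\to0$ \cite[Chapter 5]{OD}. Recent progress has used other methods. Yu \cite{Yu} refined \eqref{eq:chang} by induction, and Fang and Huang \cite{FH} proved by a trigonometric argument that subcubes are optimal at $a=\frac18$.

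For the minimum distance problem, Delsarte's program (whose exponent was recently found by Salmon \cite{Salmon}) has well-known semidefinite strengthenings. These include Schrijver's three-point bound \cite{Sch,Lau}, its $k$-point extension \cite{GLV}, the Lasserre hierarchy \cite{Las}, and the quadruple bound of Gijswijt, Mittelmann, and Schrijver \cite{GMS}. All of them make sense for the average distance, so the theorem of Yu and Tan suggests a question. \emph{What replaces $a^{-1/2}$ for these programs, and does any program involving a bounded number of codewords reach the logarithm?}

In this paper we answer the question for each of the programs just named. The following table lists the largest deficit that each one allows, over all lengths, for $a\le\frac14$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Program & Largest deficit & Source\\
\hline
Linear ($k=2$) & $a^{-1/2}-1$ & \cite{YT}\\
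$k$-point, $k$ fixed & $a^{-1/(2k-2)}$, up to a factor $O_k(\ln\frac1a)$ & Theorem \ref{thm:k}\\
Lasserre, level two & $\Theta(a^{-1/4})$ & Theorem \ref{thm:L}\\
Quadruple, or Lasserre level three & at most $\ln\frac1a$ & Theorem \ref{thm:Q}\\
\hline
\end{tabular}
\end{center}
Every constraint of the quadruple program belongs to the four-point program or to the second Lasserre level. Thus two families of constraints, each of which allows a power of $1/a$, together give the logarithm with its optimal constant. These are results on the strength of the relaxations. They do not improve \eqref{eq:chang} for actual codes.

Chang's bound, also known as the level-$1$ inequality, is the limit as $\rho\to0$ of the small-set expansion inequality \cite{KKL,OD}
\begin{equation}
\mathbb{P}(\mathbf X\in A,\ \mathbf Y\in A)\le a^{2/(1+\rho)},\label{eq:sse}
\end{equation}
where $\mathbf X,\mathbf Y$ are $\rho$-correlated uniform words. The closest earlier work concerns sum-of-squares proofs of \eqref{eq:sse}. Barak et al.\ \cite{BBH} and O'Donnell and Zhou \cite{OZ} obtained weakened forms in degree four, and the latter authors noted that they knew no low-degree proof of the sharp form. Kauers, O'Donnell, Tan, and Zhou \cite{KOTZ} proved $(2,p)$-hypercontractivity in degree $p$ for even $p$. However, the usual derivation of \eqref{eq:sse} takes $p=1+1/\rho$, and a logarithmic deficit requires $p$ of order $\ln\frac1a$. We show that for codes of given density, degree six yields \eqref{eq:sse} whenever $1+1/\rho$ is a power of two, and that degree four does not for $0<\rho<\frac13$ and small $a$.

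The rest of the paper proceeds as follows. Section II defines the programs. Section III states the bounds on the average distance and compares them. Sections IV and V treat Fourier weights and noise stability. The main proofs are in the appendices.

\section{Background}

\subsection{Definitions}

Write $[m:n]:=\{m,\dots,n\}$, $\Omega_n:=\{-1,1\}^n$, and $\chi_S(x):=\prod_{i\in S}x_i$. The symbol $\E_x$ denotes the uniform average over $\Omega_n$. For a function $f$ on $\Omega_n$, whose values may be polynomials, put $\hat f_S:=\E_x[f(x)\chi_S(x)]$ and $\bar f:=\hat f_\emptyset$.

To each $x\in\Omega_n$ we attach a variable $z_x$, which stands for $1_A(x)$. Polynomials in these variables are reduced modulo $z_x^2=z_x$. The polynomials $z_x$ and $1-z_x$ are called \emph{literals}.

\begin{defn}\label{def:pc}
A \emph{pseudocode} of length $n$, density $a\in(0,1)$, and degree $k\ge2$ is a linear functional $\pE$ on the real polynomials of degree at most $k$ such that $\pE[1]=1$ and
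\begin{equation}
\pE[(\bar z-a)q]=0\quad\text{whenever }\deg q\le k-1.\label{eq:size}
\end{equation}
For $r+2d\le k$, it satisfies condition $\cC(r,d)$ if $\pE[\lambda_1\cdots\lambda_r\,q^2]\ge0$ for all literals $\lambda_1,\dots,\lambda_r$ (not necessarily distinct) and all polynomials $q$ of degree at most $d$.
\end{defn}

Evaluation at the indicator of a code satisfies all these conditions. Since $z_x+(1-z_x)=1$, condition $\cC(r,d)$ implies $\cC(r-1,d)$.

Put $f(x):=z_x/a$. The \emph{dual distance distribution} and the \emph{dual distance enumerator} of a pseudocode are
\[
Q(j):=\pE\sum_{|S|=j}\hat f_S^{\,2},\qquad\Pi(\rho):=\sum_{j\ge0}Q(j)\rho^j,
\]
and its average distance is $D:=\pE\,\E_{x,y}[f(x)f(y)d_{\mathrm H}(x,y)]$. Just as for codes, Fourier expansion and \eqref{eq:size} give
\begin{equation}
Q(0)=1,\qquad\Pi(1)=\frac1a,\qquad\frac n2-D=\frac{Q(1)}2,\qquad a^2\,\Pi(\rho)=\pE\,\E[z_{\mathbf X}z_{\mathbf Y}].\label{eq:basic}
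\end{equation}
Here $\rho\in[-1,1]$, and the $(X_i,Y_i)$ are independent pairs of uniform signs with correlation $\rho$.

\subsection{The Semidefinite Programs}

In each of the following programs, $a$ is given and the deficit $Q(1)/2$ is maximized.

\begin{problem}[$k$-Point Program]\label{pr:k}
The feasible solutions are the pseudocodes of degree $k$ that satisfy $\cC(k,0)$ and $\cC(k-2,1)$.
\end{problem}

\begin{problem}[Second Lasserre Level]\label{pr:L}
The feasible solutions are the pseudocodes of degree four that satisfy $\cC(0,2)$.
\end{problem}

\begin{problem}[Quadruple Program]\label{pr:Q}
The feasible solutions are the pseudocodes of degree four that are nonnegative on monomials and satisfy $\cC(0,2)$ as well as
\begin{equation}
\pE[z_xz_yL^2]\ge0\quad\text{for all }x,y\in\Omega_n\text{ and all affine }L.\label{eq:pair}
\end{equation}
\end{problem}

We denote the suprema of the three optimal values over all lengths by $\varphi_k(a)$, $\varphi_{\mathrm L}(a)$, and $\varphi_{\mathrm Q}(a)$. The substitution $z_{(x,\pm1)}:=z_x$ lengthens a pseudocode without affecting $Q$ or the constraints, so these suprema are also the limits as $n\to\infty$. In all three programs $Q\ge0$ and $\pE[z_xz_y]\ge0$. By \eqref{eq:basic}, it follows that $\Pi\ge0$ on $[-1,1]$.

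For $k=2$ and $a\le\frac12$, averaging over the isometries of $\Omega_n$ reduces Problem \ref{pr:k} to the nonnegativity of the distance distribution and its dual. This is the program of \cite{FWY}, so the result of \cite{YT} reads
\[
\varphi_2(a)=a^{-1/2}-1,\qquad0<a\le\tfrac14.
\]
For $k=3$ we obtain Schrijver's constraints in Laurent's strengthened form \cite{Sch,Lau}, and in general $\cC(k-2,1)$ is the block-diagonal condition of \cite{GLV}. The constraints of Problem \ref{pr:Q} are those of \cite{GMS}. In each case the size condition \eqref{eq:size} takes the place of the minimum distance condition. Level $t$ of the Lasserre hierarchy, or sum-of-squares degree $2t$, consists of the pseudocodes of degree $2t$ satisfying $\cC(0,t)$. Level three implies $\cC(0,2)$, and it implies \eqref{eq:pair} because $z_xz_yL^2=(z_xz_yL)^2$.

\section{Semidefinite Programming Bounds}

We first estimate the values of the three programs, and then compare them.

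\subsection{Bounds on the Average Distance}

Feasible solutions are easier to construct without the relations $z_x^2=z_x$. A \emph{fractional pseudocode} is defined as in Definition \ref{def:pc}, but on ordinary polynomials in variables $p_x$, $x\in\Omega_n$. Its literals are $p_x$ and $1-p_x$, and its dual distance distribution $Q'$ is computed from $f=p/a$. The next proposition is proved in Appendix \ref{app:lift}.

\begin{prop}[Lifting]\label{prop:lift}
Let $\pE$ be a fractional pseudocode of density $a$, and let $0<\varepsilon<1$.
\begin{enumerate}
\item If $\pE$ has degree $k$ and satisfies $\cC(k,0)$ and $\cC(k-2,1)$, then Problem \ref{pr:k} has a feasible solution of density $a$, and of some larger length, with $Q(j)\ge(1-\varepsilon)Q'(j)$ for all $j$.
\item The same conclusion holds for Problem \ref{pr:L} if $\pE$ has degree four, satisfies $\cC(0,2)$, and
\begin{equation}
\pE[p_x(1-p_x)L^2]\ge0,\qquad\pE[p_x(1-p_x)p_y(1-p_y)]\ge0\label{eq:frac}
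\end{equation}
for all $x,y\in\Omega_n$ and all affine $L$.
\end{enumerate}
\end{prop}

For $a\le\frac14$, evaluation at $p_x=a(1+x_1)(1+x_2)$ satisfies all these hypotheses and has $Q'(1)=2$. Hence
\begin{equation}
\varphi_k(a)\ge1,\qquad\varphi_{\mathrm L}(a)\ge1.\label{eq:trivial}
\end{equation}
Our first theorem extends the exponent $\frac12$ of \cite{YT} to all $k$.

\begin{thm}[Exponent of the $k$-Point Program]\label{thm:k}
For every $k\ge2$ there is a constant $C_k$ such that for all $0<a\le\frac14$,
\[
\frac{a^{-1/(2k-2)}}{700k^2}\le\varphi_k(a)\le C_k\,a^{-1/(2k-2)}\ln\frac1a.
\]
\end{thm}

The proof is in Appendix \ref{app:k}. The exponent can be understood as follows. If the deficit is $w$, then nonnegativity forces $\Pi(\rho)$ to grow at least like $(1+w\rho)^2$. In our feasible solution the correlation of $k$ words is, up to a correction that fixes the size, the product of their pair correlations. A word close to $k-1$ codewords is then a codeword with conditional probability of order $aw^{2(k-1)}$, and this must not exceed one. The upper bound shows that growth of this order cannot be avoided.

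\begin{thm}[Value of the Second Lasserre Level]\label{thm:L}
For $0<a\le\frac14$,
\[
\tfrac1{22}\,a^{-1/4}\le\varphi_{\mathrm L}(a)\le5a^{-1/4}.
\]
Moreover, every feasible solution of Problem \ref{pr:L} satisfies $\Pi(\frac15)\le a^{-1/2}$, and if $a\le22^{-4}$, some feasible solution has $Q(2)\ge a^{-1/2}/484$.
\end{thm}

The proof is in Appendix \ref{app:L}. Adding the constraints \eqref{eq:pair} removes the power of $1/a$ altogether, as we prove in Appendix \ref{app:Q}.

\begin{thm}[Quadruple Bound]\label{thm:Q}
Consider a pseudocode of degree four, of any length $n$ and density $a$, that satisfies $\cC(0,2)$ and \eqref{eq:pair}. Then
\begin{equation}
\Pi\Big(\frac{\rho}{2+\rho}\Big)^2\le\Pi(\rho)\quad\text{for all }\rho>0.\label{eq:double}
\end{equation}
Consequently,
\begin{equation}
\Pi\Big(\frac1{2^t-1}\Big)\le a^{-2^{1-t}},\qquad t=1,2,\dots,\label{eq:dyadic}
\end{equation}
and $D\ge\frac n2-\ln\frac1a$. In particular, $\varphi_{\mathrm Q}(a)\le\ln\frac1a$.
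\end{thm}

\subsection{Comparisons Between the Bounds}

Codes are feasible for Problem \ref{pr:Q}. Hamming balls (with part of the last layer included) therefore show that $\varphi_{\mathrm Q}(a)=(1-o(1))\ln\frac1a$ as $a\to0$ through dyadic rationals. So the quadruple program is asymptotically exact. By Theorems \ref{thm:L} and \ref{thm:Q}, level three is the first Lasserre level that implies \eqref{eq:chang}, or indeed any deficit $a^{-o(1)}$.

The three-point program and the second Lasserre level have the same exponent $\frac14$. The four-point program has exponent $\frac16$, so for small $a$ it is stronger than the second Lasserre level. Increasing $k$ further is inefficient. By the lower bound in Theorem \ref{thm:k}, a deficit polynomial in $\ln\frac1a$ requires $k=\Omega(\ln\frac1a/\ln\ln\frac1a)$. A qualitative precedent is that certain Unique Games instances resist semidefinite programs with local distributions \cite{RS,KS}, but not sums of squares of bounded degree \cite{BBH}.

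\begin{rem}
We do not know whether the factor $\ln\frac1a$ in Theorem \ref{thm:k} is needed when $k\ge3$.
\end{rem}

\section{Bounds on Fourier Weights}

For a code $A$ and $m\ge1$, the degree-$m$ Fourier weight of $2\cdot1_A-1$ is $\mathbf W_m=4a^2Q(m)$. We use the same formula for pseudocodes. For fixed $m\ge2$ and $n\to\infty$, linear programming gives only $\mathbf W_m\le4a(1-a)$ for even $m$ and $\mathbf W_m\le2a$ for odd $m$ \cite[Section IV]{YT}. The quadruple program gives the level-$m$ inequality.

\begin{cor}[Bounds on Degree-$m$ Fourier Weight]
Under the hypotheses of Theorem \ref{thm:Q}, for every integer $m$ with $1\le m\le\log_2\frac1a$,
\[
\sum_{j=1}^m\mathbf W_j\le4a^2\Big(\frac4m\log_2\frac1a\Big)^m.
\]
\end{cor}
\begin{IEEEproof}
Let $\ell=\log_2\frac1a$. Choose a power of two $p\ge2$ with $y:=2\ell/(pm)\in[1,2]$, so that $2^y\le2y$. By \eqref{eq:dyadic},
\[
\sum_{j\le m}Q(j)\le(p-1)^m\,\Pi\Big(\frac1{p-1}\Big)\le(p\,2^y)^m\le(2py)^m=\Big(\frac{4\ell}m\Big)^m.
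\]
\end{IEEEproof}

The classical inequality for actual codes \cite[Section 9.5]{OD} has $2e\ln2\approx3.77$ in place of the $4$ inside the parentheses.

\section{Application to Noise Stability}

For a code of given density, the noise stability of $2\cdot1_A-1$ is an increasing affine function of $\mathbb P(\mathbf X\in A,\mathbf Y\in A)$. By \eqref{eq:basic}, the analogue of this probability for a pseudocode is $q_\rho:=a^2\Pi(\rho)$.

\begin{cor}[Small-Set Expansion]\label{cor:sse}
The following hold.
\begin{enumerate}
\item Under the hypotheses of Theorem \ref{thm:Q}, $q_\rho\le a^{2/(1+\rho)}$ for $\rho\in\{\frac13,\frac17,\frac1{15},\dots\}$.
\item Let $0<a\le\frac14$ and $0<\rho\le1$. The supremum of $q_\rho$ over the feasible solutions of Problem \ref{pr:L} of all lengths is at least $\rho^2a^{3/2}/484$. If $\rho\le\frac15$, it is at most $a^{3/2}$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
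Statement 1 is \eqref{eq:dyadic}. Statement 2 follows from Theorem \ref{thm:L}, since $\Pi$ is nondecreasing on $[0,1]$ and $\Pi(\rho)\ge\max\{1,\rho^2Q(2)\}$. (When $a>22^{-4}$, the bound $\Pi(\rho)\ge1$ suffices.)
\end{IEEEproof}

For $0<\rho<\frac13$ we have $2/(1+\rho)>\frac32$, so the second Lasserre level misses \eqref{eq:sse} by a power of $a$. We leave open whether a single Lasserre level implies \eqref{eq:sse} for every $\rho\in(0,1)$.

\appendices

\section{Proof of Proposition \ref{prop:lift}}\label{app:lift}

We replace each word by a large fiber, on which we use Grigoriev's knapsack moments \cite{Gri}.

First mix $\pE$, with weight $1-\varepsilon$, and the uniform distribution on $\{p\in[0,1]^{\Omega_n}:\bar p=a\}$, with weight $\varepsilon$. Each hypothesis says that certain quadratic forms, finitely many in number, are positive semidefinite on the polynomial functions of degree at most $0$, $1$, or $2$ on the hyperplane $\bar p=a$. After the mixing these forms are positive definite. So for a sufficiently large $N=2^m\ge\max\{k,4\}$, the hypotheses remain true when each literal is decreased by any constant in $[0,k/N]$. We call the resulting polynomials \emph{shifted literals}.

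Identify $\Omega_{n+m}$ with $\Omega_n\times[1:N]$. For $p\in\{0,\frac1N,\dots,1\}^{\Omega_n}$, choose a uniform subset of size $Np_x$ in the fiber over $x$, independently for all $x$. Let $\cR q$ be the expected value of a polynomial $q$ at the resulting code. Suppose $\lambda$ is a product of literals in distinct variables, with $j_x$ factors of the form $z$ and $l_x$ factors of the form $1-z$ in the fiber over $x$. Then, in falling factorial notation,
\begin{equation}
\cR\lambda=\prod_x\frac{(Np_x)_{j_x}(N-Np_x)_{l_x}}{(N)_{j_x+l_x}}.\label{eq:fall}
\end{equation}
So for $\deg q\le k$, $\cR q$ is a polynomial in $p$ of degree at most $\deg q$. Since $N\ge k$, identities between such polynomials can be checked on the grid.

The functional $q\mapsto\pE[\cR q]$ satisfies \eqref{eq:size}, because $\cR[\bar zq]=\bar p\,\cR q$. For $S\subseteq[1:n]$ we have $\cR[\hat z_S^{\,2}]=\hat p_S^{\,2}$. Once feasibility is proved, the other sets $S$ contribute nonnegatively to $Q$, and so $Q(j)\ge(1-\varepsilon)Q'(j)$.

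\emph{Statement 1.} A nonzero product of $r\le k$ literals is a sum of products of $r$ literals in distinct variables, so it suffices to consider $\lambda$ as above. By \eqref{eq:fall}, $\cR\lambda$ is a positive multiple of a product of $r$ shifted literals. This gives $\cC(k,0)$. Given $\lambda=1$, the unconditioned points of the fiber over $x$ carry a uniform subset of size $Np_x-j_x$. Splitting the conditional second moment of an affine $L$ into squared mean and variance, we get
\[
\cR[\lambda L^2]=\cR\lambda\cdot\Big(L'(p)^2+\sum_xc_x(Np_x-j_x)(N-Np_x-l_x)\Big)
\]
with $L'$ affine and constants $c_x\ge0$. This gives $\cC(k-2,1)$.

\emph{Statement 2.} We use the degree-two case of the harmonic decomposition on slices; see \cite{FM} and Blekherman's theorem in \cite{LPWY}. In one fiber, let $s=\sum_iz_i$. Let $H_1$ consist of the forms $\sum_ib_iz_i$ with $\sum_ib_i=0$. Let $H_2$ consist of the forms $\sum_{i<j}b_{ij}z_iz_j$ with $b$ symmetric and $\sum_{j\ne i}b_{ij}=0$ for every $i$. Direct expansion shows that on each slice the constants, $H_1$, and $H_2$ are mutually orthogonal, and that
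\[
\E[h^2\mid s]=\frac{(s)_j(N-s)_j}{(N)_{2j}}\,\|h\|^2,\qquad h\in H_j,
\]
where $\|h\|$ is the Euclidean norm of the coefficients. A dimension count now shows that $1,s,s^2,H_1,sH_1,H_2$ span the polynomials of degree at most two.

Hence any $q$ of degree at most two in the variables of all the fibers agrees, on our random code, with
\[
q_0(p)+\sum_{x,\alpha}L_{x,\alpha}(p)\,h_{x,\alpha}+\sum_{\{x,y\}:\,x\ne y}h_{xy}+\sum_xh_{xx}.
\]
Here $q_0$ is quadratic, the $L_{x,\alpha}$ are affine, $(h_{x,\alpha})_\alpha$ is an orthonormal basis of $H_1$ over $x$, $h_{xy}\in H_1\otimes H_1$ lives over $x$ and $y$, and $h_{xx}\in H_2$ lives over $x$. These terms are orthogonal, so
\begin{align*}
\cR[q^2]={}&q_0^2+\frac N{N-1}\sum_{x,\alpha}p_x(1-p_x)L_{x,\alpha}^2+\sum_{x\ne y}c_{xy}\,p_x(1-p_x)p_y(1-p_y)\\
&+\sum_xc_{xx}\,p_x\Big(p_x-\frac1N\Big)(1-p_x)\Big(1-p_x-\frac1N\Big)
\end{align*}
with constants $c_{xy}\ge0$. The functional $\pE$ is nonnegative on every term, which proves $\cC(0,2)$.

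\section{Proof of Theorem \ref{thm:k}}\label{app:k}

For real symmetric kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite (PSD). Products of kernels are entrywise. By Schur's product theorem, multiplication by a PSD kernel preserves $\preceq$.

\subsection{The Lower Bound}

Define $B$ and $w>0$ by $B=350w^2=a^{-1/(k-1)}$. If $w<1$, the bound follows from \eqref{eq:trivial}, so assume $w\ge1$. Put
\[
K(t):=\sum_{j\ge0}\frac{t^j}{(j+1)^2},\qquad\kappa(t):=(1+wt)^2K(t).
\]
Both functions are nonnegative on $[-1,1]$. The coefficient of $t^j$ in $K^2$ is at most $2\cdot\frac{\pi^2}6\cdot\frac4{(j+2)^2}$, so $K^2\le14K$ coefficientwise. Also $tK\le4K$, whence $\kappa\le25w^2K$. Therefore $\kappa^2\le B\kappa$ coefficientwise, and in particular $\kappa(1)\le B$.

On $\Omega_n\cup\{0\}\subset\mathbb R^n$, define the PSD kernel $\kappa(x,y):=\kappa(\langle x,y\rangle/n)$. Its values lie in $[0,B]$, and $\kappa(0,y)=1$. For every $v$, as kernels in $(y,y')$,
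\begin{equation}
\kappa(y,y')^2\preceq B\kappa(y,y'),\qquad\kappa(v,y)\kappa(v,y')\preceq\kappa(v,v)\kappa(y,y')\preceq B\kappa(y,y'),\label{eq:kap}
\end{equation}
where the second statement is the Cauchy--Schwarz inequality.

Take variables $u_x$, $x\in\Omega_n$, set $u_0:=1$, and define a linear functional by
\[
\cM[u_{x^1}\cdots u_{x^r}]:=\prod_{i<j}\kappa(x^i,x^j),
\]
with repetitions allowed. This product form is Kirkwood's superposition approximation from the theory of fluids \cite{Kir}. A \emph{test term} is either a monomial $\mu$ of degree $r$, which has order $r$, or a product $\mu L^2$ with $L$ affine, which has order $r+2$.

\begin{lem}\label{lem:test}
Every test term $T$ satisfies $\cM[T]\ge0$. If $n$ is sufficiently large in terms of $k$ and $a$, then every test term of order at most $k-1$ also satisfies
\[
\cM[Tu_v]\le B^{k-1}\cM[T]\quad(v\in\Omega_n),\qquad\cM[T\bar u]\le3\cM[T].
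\]
\end{lem}
\begin{IEEEproof}
Let $\mu=u_{x^1}\cdots u_{x^r}$ and $\Gamma(y):=\prod_i\kappa(x^i,y)\in[0,B^r]$. Put $\kappa_0:=\kappa-1$ and $\epsilon_n:=\E_v|\kappa_0(x,v)|$. This number does not depend on $x\in\Omega_n$, and it tends to zero by the law of large numbers. Telescoping gives $|\E_v\Gamma(v)-1|\le rB^r\epsilon_n$. Since $\cM[\mu u_v]=\cM[\mu]\Gamma(v)$, the case $T=\mu$ follows.

Now let $L=\sum_{y\in\Omega_n\cup\{0\}}c_yu_y$ and $b_y:=c_y\Gamma(y)$. Then
\begin{align*}
\cM[\mu L^2]&=\cM[\mu]\sum_{y,y'}b_yb_{y'}\kappa(y,y')\ge0,\\
\cM[\mu L^2u_v]&=\cM[\mu]\,\Gamma(v)\sum_{y,y'}b_yb_{y'}\kappa(v,y)\kappa(v,y')\kappa(y,y').
\end{align*}
By \eqref{eq:kap}, the second quantity is at most $B^{r+2}$ times the first.

For the last assertion we need $J\kappa\preceq3\kappa$, where $J(y,y'):=\E_v[\Gamma(v)\kappa(v,y)\kappa(v,y')]$. The kernel $\kappa_0$ vanishes when an argument is $0$. On $\Omega_n$ it is a convolution kernel with Fourier coefficients in $[0,\epsilon_n]$. Hence $\E_v[\kappa_0(v,y)\kappa_0(v,y')]\preceq\epsilon_n\kappa_0\preceq\epsilon_n\kappa$. The inequality $(s+t)^2\le2s^2+2t^2$ now gives $J\preceq2\E_v\Gamma(v)+2B^r\epsilon_n\kappa$, where the first term is a constant kernel. So by \eqref{eq:kap}, for large $n$,
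\[
J\kappa\preceq\big(2\E_v\Gamma(v)+2B^{r+1}\epsilon_n\big)\kappa\preceq3\kappa.
\]
\end{IEEEproof}

Let $T$ be a test term of order at most $k-s$, and let each of $U_1,\dots,U_s$ have the form $u_v/(2kB^{k-1})$ or $\bar u/(6k)$. The product of $T$ and any $i$ of the $U$'s is a nonnegative combination of test terms. By repeated use of Lemma \ref{lem:test}, its value under $\cM$ lies between $0$ and $(2k)^{-i}\cM[T]$. Hence
\begin{equation}
\cM\Big[T\prod_{i=1}^s(1-U_i)\Big]\ge\Big(2-\Big(1+\frac1{2k}\Big)^k\Big)\cM[T]\ge0.\label{eq:incl}
\end{equation}
Define a fractional pseudocode of degree $k$ by applying $\cM$ after the substitution
\[
p_x=\frac{au_x}{6k}+a\Big(1-\frac{\bar u}{6k}\Big).
\]
Then $\bar p=a$ identically. Since $aB^{k-1}=1$,
\[
1-p_x=\Big(\frac23-a\Big)+\frac13\Big(1-\frac{u_x}{2kB^{k-1}}\Big)+\frac{a\bar u}{6k}.
\]
So every literal is a nonnegative combination of $1$, the $u_v$, and factors $1-U$. Conditions $\cC(k,0)$ and $\cC(k-2,1)$ therefore follow from \eqref{eq:incl}.

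Finally, let $t=\langle x,y\rangle/n$ for independent uniform $x,y$. All moments of $t$ are nonnegative, $\E[t^2]=1/n$, and $\kappa'(0)\ge2w$. Thus $Q'(1)=n\,\E[t\kappa(t)]/(6k)^2\ge2w/(6k)^2$. Proposition \ref{prop:lift} gives $\varphi_k(a)\ge w/(36k^2)$, which suffices because $36\sqrt{350}<700$.

\subsection{Properties of the $k$-Point Enumerator}

Fix a feasible solution of Problem \ref{pr:k}. Let $\mathcal I$ be the family of nonempty subsets of $[1:k]$ of even size. For $\rho\in\mathbb C^{\mathcal I}$ and $\xi\in\{-1,1\}^k$, put $\pi_\rho(\xi):=2^{-k}(1+\sum_I\rho_I\chi_I(\xi))$. Define the polynomial
\[
F(\rho):=\sum_{x^1,\dots,x^k\in\Omega_n}\ \prod_{i=1}^n\pi_\rho(x^1_i,\dots,x^k_i)\ \pE[f(x^1)\cdots f(x^k)].
\]
It is invariant under permutations of $[1:k]$. We write $\rho_{lm}$ for $\rho_{\{l,m\}}$. If only $\rho_{12}$ is nonzero, then $F=\Pi(\rho_{12})$ by \eqref{eq:size}. So the coefficient of $\rho_{12}$ in $F$ is $Q(1)$.

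Let $\rho^\circ$ be obtained from $\rho$ by setting $\rho_I=0$ whenever $1\in I$. This makes $x^1$ uniform and independent of the other words, without changing their joint law. By $\cC(k,0)$ and \eqref{eq:size},
\begin{equation}
0\le F(\rho)\le a^{-k}\quad\text{and}\quad F(\rho)\le\frac{F(\rho^\circ)}a\qquad\text{whenever }\pi_\rho\ge0.\label{eq:Fbd}
\end{equation}

Next fix a pair $\{l,m\}\subseteq[1:k]$, and let $\eta$ denote the other $k-2$ coordinates of $\xi$. Write
\[
2^k\pi_\rho(\xi)=1+\delta(\eta)+\alpha(\eta)\xi_l+\beta(\eta)\xi_m+\gamma(\eta)\xi_l\xi_m.
\]
This identifies $\rho$ linearly with $(\delta,\alpha,\beta,\gamma)$, where $\alpha,\beta$ are odd functions, $\gamma$ is even, and $\delta$ is even with mean zero. The $\rho_I$ are the Fourier coefficients of these four functions. For an even function $\theta$, we let $\theta^\mu$ range over the monomials in its values, with one variable for each pair $\pm\eta$.

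\begin{lem}\label{lem:psd}
For real $\delta$ with $d:=1+\delta>0$, and real $\alpha,\beta$,
\begin{equation}
F\Big(\delta,\alpha,\beta,\ d\theta+\frac{\alpha\beta}d\Big)=\sum_\mu\theta^\mu A_\mu(\delta;\alpha,\beta),\label{eq:psd}
\end{equation}
where each $A_\mu(\delta;\cdot,\cdot)$ is a PSD kernel.
\end{lem}
\begin{IEEEproof}
With this value of $\gamma$ we have $2^k\pi_\rho=d\,[(1+\xi_l\alpha/d)(1+\xi_m\beta/d)+\theta\xi_l\xi_m]$. Take the $x^j$, $j\ne l,m$, independent and uniform, and let $\eta_i=(x^j_i)_{j\ne l,m}$. Expanding the product over $i$ turns the left side of \eqref{eq:psd} into
\[
\sum_{T\subseteq[1:n]}\E\Big[\prod_{i=1}^nd(\eta_i)\prod_{i\in T}\theta(\eta_i)\ \pE\Big[L_{T,\alpha}L_{T,\beta}\prod_{j\ne l,m}f(x^j)\Big]\Big],
\]
where $L_{T,\alpha}:=\E_y\big[f(y)\chi_T(y)\prod_{i\notin T}(1+y_i\alpha(\eta_i)/d(\eta_i))\big]$ is a linear form. By $\cC(k-2,1)$, the inner pseudoexpectation is a PSD kernel in $(\alpha,\beta)$.
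\end{IEEEproof}

\begin{lem}\label{lem:an}
There are constants $c,C>0$, depending only on $k$, such that $|F(\rho)|\le Ca^{-k}$ for all complex $\rho$ with $\|\rho\|_\infty\le c$.
\end{lem}
\begin{IEEEproof}
Denote the two sides of \eqref{eq:psd} by $\Phi(\delta,\alpha,\beta,\theta)$. Let $\delta,\alpha,\beta$ be real and bounded by $\frac18$ in absolute value, and let $\theta$ be complex with $|\theta|\le\frac12$. By Lemma \ref{lem:psd} and the Cauchy--Schwarz inequality,
\[
|\Phi(\delta,\alpha,\beta,\theta)|^2\le\Phi(\delta,\alpha,\alpha,\tfrac12)\,\Phi(\delta,\beta,\beta,\tfrac12)\le a^{-2k}.
\]
Here \eqref{eq:Fbd} applies because $(1-\frac17)^2>\frac12$. If $\{l,m\}\subseteq I$, then $\rho_I$ enters only $\gamma$. So for some $c_0=c_0(k)>0$, we have $|F(\rho)|\le a^{-k}$ whenever $\|\rho\|_\infty\le3c_0$ and at most one coordinate of $\rho$ is nonreal.

We finish with Bernstein's classical argument for separately analytic functions. Let $N=|\mathcal I|$, and expand $F(c_0\rho)=\sum_\nu b_\nu\prod_IT_{\nu_I}(\rho_I)$ in Chebyshev polynomials. Let $E_R$ be the filled ellipse with foci $\pm1$ whose semi-axes sum to $R$. A polynomial bounded by $M$ on $E_R$ has $j$-th Chebyshev coefficient at most $2MR^{-j}$ in absolute value \cite[Theorem 8.1]{Tre}. The ellipse $E_4$ lies in the disc of radius $3$. Applying the estimate in the variable with the largest $\nu_I$, and integrating over the others, gives $|b_\nu|\le2^Na^{-k}4^{-|\nu|/N}$. Since $|T_j|\le R^j$ on $E_R$, the expansion is bounded by $Ca^{-k}$ on $(E_R)^N$ for $R=2^{1/N}$. This set contains a polydisc about the origin.
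\end{IEEEproof}

\subsection{The Upper Bound}

Write $F=\sum_\nu F_\nu\rho^\nu$, and put $W:=\max_{\nu\ne0}|F_\nu|^{1/|\nu|}\ge Q(1)$. If the upper bound fails, there is a sequence of feasible solutions, with varying $n$ and $a\le\frac14$, along which
\begin{equation}
\frac W{a^{-1/(2k-2)}\ln(1/a)}\to\infty.\label{eq:contra}
\end{equation}

\emph{Step 1: A polynomial limit.} Along this sequence $W\to\infty$, and eventually $a^{-k}\le W^{2k^2}$. Put $G_W(\rho):=F(\rho/W)$. Its coefficients have modulus at most one, and some nonconstant term has a coefficient of modulus one. By Lemma \ref{lem:an} and Cauchy's estimates, its coefficients of degree $j$ are also at most $CW^{2k^2}(cW)^{-j}$. So the part of degree greater than $2k^2$ tends to zero locally uniformly. After passing to a subsequence, $G_W$ converges locally uniformly on $\mathbb C^{\mathcal I}$ to a nonconstant real polynomial $G$. This polynomial is invariant under permutations of $[1:k]$, and by \eqref{eq:Fbd} it is nonnegative on $\mathbb R^{\mathcal I}$.

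For any pair $\{l,m\}$ and real $\delta,\alpha,\beta$,
\[
\Phi\Big(\frac\delta W,\frac\alpha W,\frac\beta W,\frac\theta W\Big)=G_W\Big(\delta,\alpha,\beta,\ \Big(1+\frac\delta W\Big)\theta+\frac{\alpha\beta}{W+\delta}\Big)\to G(\delta,\alpha,\beta,\theta)
\]
locally uniformly in complex $\theta$. The coefficients in $\theta$ therefore converge, and Lemma \ref{lem:psd} yields
\begin{equation}
G=\sum_\mu\gamma^\mu A^*_\mu(\delta;\alpha,\beta),\quad\text{with }A^*_\mu(\delta;\cdot,\cdot)\text{ PSD for every real }\delta.\label{eq:G}
\end{equation}

\emph{Step 2: The degree of the limit.} The polynomial $G$ depends on some $\rho_I$. Choose $\{l,m\}\subseteq I$. Then some $A^*_\mu$ with $\mu\ne0$ is nonzero, so $A^*_\mu(\delta;\alpha,\alpha)>0$ for some $\delta,\alpha$. Taking $\beta=\alpha$ and $\gamma\equiv\rho_{lm}$ in \eqref{eq:G} gives a nonconstant polynomial in $\rho_{lm}$, since all its terms have nonnegative coefficients. By symmetry, $G$ has the same degree $e\ge1$ in every variable $\rho_{lm}$. As $G\ge0$, we have $e\ge2$.

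Let $G_1:=G$, and let $G_j$ be the coefficient of $(\rho_{12}\cdots\rho_{1j})^e$ in $G$, a polynomial in the remaining variables. Then $G_2\ne0$. Suppose that $G_j\ne0$ with $2\le j<k$, and use \eqref{eq:G} for the pair $\{j,j+1\}$. The variables $\rho_{12},\dots,\rho_{1,j-1}$ are coordinates of $\delta$. Setting them all equal to $t$, dividing by $t^{e(j-2)}$, and letting $t\to\infty$ shows that $G_{j-1}$ also has the form \eqref{eq:G}.

A PSD polynomial kernel has a PSD coefficient matrix, whose rows and columns are indexed by the monomials in the Fourier coefficients of $\alpha$ and $\beta$, respectively. Since $G_j\ne0$, one of the matrices belonging to $G_{j-1}$ has, for some $\delta$, a nonzero row whose monomial contains $\rho_{1j}^e$. The diagonal entry of that row is then nonzero. The coordinate of $\beta$ corresponding to $\rho_{1j}$ is $\rho_{1,j+1}$, so $G_{j+1}\ne0$. By induction $G_k\ne0$. Hence the total degree $s$ of $G$ in the variables $\rho_I$ with $1\in I$ satisfies
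\[
s\ge e(k-1)\ge2k-2.
\]

\emph{Step 3: The contradiction.} Choose real vectors $u$ and $v$, supported on $\{I:1\notin I\}$ and $\{I:1\in I\}$ respectively, such that the coefficient of $t^s$ in $G(u+tv)$ is nonzero. Rescale $v$ so that $\|v\|_1\le\min\{\frac12,\frac c3\}$. Put
\[
\psi(t):=F(u/W+tv)=G_W(u+Wtv).
\]
From now on, implied constants are uniform along the sequence. We have $|\psi^{(s)}(0)|=\Omega(W^s)$. For large $W$, \eqref{eq:Fbd} gives $0\le\psi\le G_W(u)/a=O(1/a)$ on $[-1,1]$, and Lemma \ref{lem:an} gives $|\psi(t)|\le Ca^{-k}$ for complex $|t|\le2$. So the Taylor polynomial of $\psi$ of degree $r:=s+\lceil k\log_2\frac1a\rceil$ differs from $\psi$ by $O(1)$ on $[-1,1]$, and is $O(1/a)$ there. Applying Bernstein's derivative inequality $s$ times, on nested intervals, gives $|\psi^{(s)}(0)|=O(r^s/a)$. Thus $W=O(a^{-1/s}\ln\frac1a)$. Since $s\ge2k-2$, this contradicts \eqref{eq:contra}.

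\section{Proof of Theorem \ref{thm:L}}\label{app:L}

\subsection{Properties of Pseudocodes of Degree Four}

The two lemmas below are also used in Appendix \ref{app:Q}. For $j\in[0:n]$, put
\[
g_j:=\sum_{|S|=j}\hat f_S\chi_S,\qquad V_j:=\sum_{|S|=j}\hat f_S^{\,2}=\E_x[fg_j],\qquad\tau_j:=\pE\,\E_x[fg_j^2].
\]
Under $\cC(0,2)$, the Cauchy--Schwarz inequality holds for $\pE$ on tuples of polynomials of degree at most two. The first lemma adapts the classical counting proof of the fourth moment inequality for homogeneous polynomials (cf.\ \cite{Bon}), keeping the Fourier levels of the square separate.

\begin{lem}\label{lem:sq}
If a pseudocode of degree four satisfies $\cC(0,2)$, then for all $\rho>0$ and $j\in[0:n]$,
\[
\tau_j\le\Big(1+\frac2\rho\Big)^j\sqrt{\Pi(\rho)\,\pE[V_j^2]}.
\]
\end{lem}
\begin{IEEEproof}
Let $c_U$ be the Fourier coefficients of $g_j^2$. They vanish unless $|U|=2i$ with $0\le i\le j$. Fix such an $i$. Let $M$ be the matrix indexed by $i$-sets $I$ and $(j-i)$-sets $R$, with entry $\hat f_{I\cup R}$ if $I\cap R=\emptyset$ and $0$ otherwise. Put $N=MM^{\mathsf T}$. Then
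\[
c_U=\sum_{I\subseteq U,\ |I|=i}N_{I,U\setminus I},\qquad\operatorname{tr}N=\binom jiV_j.
\]
By Lagrange's identity, $N_{II}N_{JJ}-N_{IJ}^2$ is a sum of squares of $2\times2$ minors of $M$, which are quadratic polynomials. Therefore
\[
\pE\sum_{|U|=2i}c_U^2\le\binom{2i}i\,\pE\sum_{I,J}N_{IJ}^2\le4^i\,\pE[(\operatorname{tr}N)^2]=4^i\binom ji^2\pE[V_j^2].
\]
Applying the Cauchy--Schwarz inequality on each level gives
\[
\tau_j=\sum_{i=0}^j\pE\sum_{|U|=2i}\hat f_Uc_U\le\sqrt{\pE[V_j^2]}\,\sum_{i=0}^j\binom ji2^i\sqrt{Q(2i)}.
\]
Now use $Q(2i)\le\rho^{-2i}\Pi(\rho)$ and the binomial theorem.
\end{IEEEproof}

The second lemma makes the standard tensor power argument available without raising the degree.

\begin{lem}\label{lem:prod}
Let $\pE_1,\pE_2$ be pseudocodes of degree four satisfying $\cC(0,2)$, with lengths $n_1,n_2$, densities $a_1,a_2$, and enumerators $\Pi_1,\Pi_2$. Then there is such a pseudocode with length $n_1+n_2$, density $a_1a_2$, and enumerator $\Pi_1\Pi_2$. It satisfies \eqref{eq:pair} if $\pE_1$ and $\pE_2$ do.
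\end{lem}
\begin{IEEEproof}
For $r\le4$ define
\[
\pE\big[z_{(x^1,y^1)}\cdots z_{(x^r,y^r)}\big]:=\pE_1[z_{x^1}\cdots z_{x^r}]\ \pE_2[z_{y^1}\cdots z_{y^r}].
\]
This respects the relations $z^2=z$, and summing over $(x^r,y^r)$ gives \eqref{eq:size}. Condition $\cC(0,2)$ says that the matrix $(\pE[\mu\mu'])$, indexed by monomials of degree at most two, is PSD. This matrix is a principal submatrix, with some indices repeated, of the Kronecker product of the corresponding matrices of $\pE_1$ and $\pE_2$. The same holds for each matrix expressing \eqref{eq:pair}. Finally, $\pE[\hat f_{S_1\sqcup S_2}^{\,2}]=\pE_1[\hat f_{S_1}^{\,2}]\,\pE_2[\hat f_{S_2}^{\,2}]$.
\end{IEEEproof}

\subsection{The Upper Bounds}

For a constant $b$, the polynomial $z_x(g_j(x)-b)^2$ is the square of a quadratic. Hence $\pE\,\E_x[f(g_j-b)^2]\ge0$, and $b=Q(j)$ gives $Q(j)^2\le\tau_j$. Each product $V_iV_j$ is a sum of squares of quadratics, and $\sum_iV_i=\E_x[f^2]=\bar f/a$. So $\pE[V_j^2]\le Q(j)/a$ by \eqref{eq:size}. Lemma \ref{lem:sq} with $\rho=\frac15$ now gives
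\[
Q(j)^3\le121^j\,\Pi(\tfrac15)/a\le5^{3j}\,\Pi(\tfrac15)/a.
\]
Taking cube roots and summing $5^{-j}Q(j)$ over $j$, we obtain $\Pi(\frac15)^2\le(n+1)^3/a$. Apply this to the $r$-fold product given by Lemma \ref{lem:prod}, take $r$-th roots, and let $r\to\infty$. The result is $\Pi(\frac15)\le a^{-1/2}$.

For $\rho=a^{1/4}/5$ it follows that
\[
0\le\Pi(-\rho)\le1-\rho\,Q(1)+25\rho^2\,\Pi(\tfrac15)\le2-\rho\,Q(1).
\]
Therefore $Q(1)/2\le5a^{-1/4}$.

\subsection{The Lower Bounds}

Let $w=a^{-1/4}/22$. By \eqref{eq:trivial} we may assume $w\ge1$. Let $n$ be large in terms of $w$. Choose distinct indices $i,j,l\in[1:n]$ and a vector $\sigma\in\Omega_n$ uniformly and independently, and write $y_i=\sigma_ix_i$. Define a random real function on $\Omega_n$ by
\[
h(x):=\begin{cases}
1+8w\,(y_i+y_j+y_iy_j)&\text{with probability }(64w)^{-1},\\
1+64w^2(y_iy_j+y_jy_l+y_iy_l)&\text{with probability }(64w)^{-2},\\
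1&\text{otherwise.}
\end{cases}
\]
Although $h$ can be negative, its mean is always one. The expectation of a polynomial at $p=ah$ is therefore a fractional pseudocode satisfying $\cC(0,2)$, with
\begin{equation}
Q'(1)=2w,\qquad Q'(2)=w+3w^2.\label{eq:Qp}
\end{equation}
By Proposition \ref{prop:lift}, both lower bounds follow from \eqref{eq:Qp} once \eqref{eq:frac} is verified.

We first show that for all $x,x'\in\Omega_n$ and every affine function $L$ of $h$,
\begin{equation}
\E[h(x)h(x')]\ge\tfrac12,\qquad\E[h(x)L^2]\ge\tfrac13\E[L^2].\label{eq:h}
\end{equation}
With $t=\langle x,x'\rangle/n$, the first inequality follows from
\[
\E[h(x)h(x')]=1+2wt+(w+3w^2)\frac{nt^2-1}{n-1}\ge1+2wt+3w^2t^2-\frac{4w^2}{n-1}\ge\frac23-\frac{4w^2}{n-1}.
\]

For the second we may take $x=(1,\dots,1)$, by symmetry. Write $L=c+\sum_i\alpha_i\hat h_{\{i\}}+\sum_{i<j}\beta_{ij}\hat h_{\{i,j\}}$, with $\beta$ symmetric. In either nonconstant case, given the indices, we have $h(x)=1+H(e_1+e_2+e_3)$ and $L=c+H(b_1e_1+b_2e_2+b_3e_3)$, where the signs $e_r$ are uniform subject to $e_1e_2e_3=1$. In the first case $H=8w$ and $b=(\alpha_i,\alpha_j,\beta_{ij})$. In the second case $H=64w^2$ and $b=(\beta_{ij},\beta_{jl},\beta_{il})$. The conditional expectation of $(h(x)-1)L^2$ is
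\[
2cH^2(b_1+b_2+b_3)+2H^3(b_1b_2+b_1b_3+b_2b_3).
\]
Let $\langle\cdot\rangle$ denote the average over distinct indices, and let $\beta_i$ be the average of $\beta_{ij}$ over $j\ne i$. Then
\begin{align*}
\E[L^2]&=c^2+2w\langle\alpha_i^2\rangle+(w+3w^2)\langle\beta_{ij}^2\rangle,\\
\E[(h(x)-1)L^2]&=4wc\langle\alpha_i\rangle+2(w+3w^2)c\langle\beta_i\rangle+32w^2\langle\alpha_i\beta_i\rangle+16w^2\langle\alpha_i\alpha_j\rangle+384w^4\langle\beta_{ij}\beta_{il}\rangle.
\end{align*}
For the last two terms we use
\[
\langle\alpha_i\alpha_j\rangle\ge\langle\alpha_i\rangle^2-\frac{\langle\alpha_i^2\rangle}{n-1},\qquad\langle\beta_{ij}\beta_{il}\rangle\ge\langle\beta_i^2\rangle-\frac{\langle\beta_{ij}^2\rangle}{n-2}.
\]
The absolute values of the first three terms are at most
\[
\tfrac14c^2+16w^2\langle\alpha_i\rangle^2,\qquad\tfrac14c^2+64w^4\langle\beta_i^2\rangle,\qquad w\langle\alpha_i^2\rangle+256w^3\langle\beta_i^2\rangle,
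\]
respectively. Since $64w^4+256w^3\le384w^4$, we get $\E[(h(x)-1)L^2]\ge-(\frac12+O(w^2/n))\,\E[L^2]$. This proves \eqref{eq:h}.

Put $\Lambda=193w^2$. Then $|h|\le\Lambda$, $\E[h(x)^2]=1+3w+3w^2\le\Lambda$, and $a\Lambda^2=193^2/22^4<\frac16$. In particular, $|(1-ah(x))(1-ah(x'))-1|\le3a\Lambda$ and $\E|h(x)h(x')|\le\Lambda$. By \eqref{eq:h},
\begin{align*}
\E[p_x(1-p_x)L^2]&\ge a\big(\tfrac13-a\Lambda^2\big)\E[L^2]\ge0,\\
\E[p_x(1-p_x)p_{x'}(1-p_{x'})]&\ge a^2\big(\tfrac12-3a\Lambda^2\big)\ge0.
\end{align*}
This is \eqref{eq:frac}, and the proof is complete.

\section{Proof of Theorem \ref{thm:Q}}\label{app:Q}

Apply \eqref{eq:pair} with $L=g_j(x)-g_j(y)$, and average over $x$ and $y$. By \eqref{eq:size},
\[
0\le\tfrac12\,\pE\,\E_{x,y}\big[f(x)f(y)(g_j(x)-g_j(y))^2\big]=\pE\big[\bar f\ \E_x[fg_j^2]-V_j^2\big]=\tau_j-\pE[V_j^2].
\]
This is the only use of \eqref{eq:pair}. It strengthens the inequality $(\pE V_j)^2\le\tau_j$ of Appendix \ref{app:L} to $\pE[V_j^2]\le\tau_j$, so that the fourth moment in Lemma \ref{lem:sq} can be cancelled. For all $j$ and $\rho>0$ we obtain
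\[
Q(j)\le\sqrt{\pE[V_j^2]}\le\Big(\frac{2+\rho}\rho\Big)^j\sqrt{\Pi(\rho)}.
\]
Hence $\Pi(\frac\rho{2+\rho})\le(n+1)\sqrt{\Pi(\rho)}$. By Lemma \ref{lem:prod}, the same argument applies to the $r$-fold product of the pseudocode and gives
\[
\Pi\Big(\frac\rho{2+\rho}\Big)^r\le(rn+1)\,\Pi(\rho)^{r/2}.
\]
Taking $r$-th roots and letting $r\to\infty$ proves \eqref{eq:double}.

The map $\rho\mapsto\rho/(2+\rho)$ sends $1/(2^t-1)$ to $1/(2^{t+1}-1)$. So \eqref{eq:dyadic} follows by induction from $\Pi(1)=1/a$. Finally, for $\rho=1/(2^t-1)$,
\[
1+\rho\,Q(1)\le\Pi(\rho)\le\exp\Big(\frac{2\rho}{1+\rho}\ln\frac1a\Big).
\]
Subtracting one, dividing by $\rho$, and letting $t\to\infty$ gives $Q(1)\le2\ln\frac1a$. By \eqref{eq:basic}, $D\ge\frac n2-\ln\frac1a$.

\end{document}
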